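\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diag}{diag}
\newcommand{\vb}{\mathbf{b}} \newcommand{\vc}{\mathbf{c}}
\newcommand{\vg}{\mathbf{g}} \newcommand{\vh}{\mathbf{h}}
\newcommand{\vl}{\mathbf{l}} \newcommand{\vp}{\mathbf{p}}
\newcommand{\vr}{\mathbf{r}} \newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}} \newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}} \newcommand{\vx}{\mathbf{x}}
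\newcommand{\vy}{\mathbf{y}} \newcommand{\vz}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}

\title{A Short Proof that Sparse Integer Programming\\
Is Fixed-Parameter Tractable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Eisenbrand, Hunkenschröder, Klein, Koutecký, Levin and Onn proved that separable
convex integer programming is fixed-parameter tractable with respect to the
largest coefficient of the constraint matrix and the smaller of its primal and
dual treedepth. We give a short, self-contained proof, which also attains their
explicit running time.

The hardest part of the known proofs is a bound on the Graver basis for small
primal treedepth. We show that it follows from the easy bound for small dual
treedepth, applied to the transposed matrix, by inspecting the vertices of two
polyhedra. Klein's lemma and its generalizations are not needed. The algorithm
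itself is a sequence of shortest path computations in a fixed acyclic graph, and
its correctness is a parity argument.
\end{abstract}

\section{Introduction}

We consider integer programs of the form
\begin{equation}
\min\{f(\vx) \mid A\vx=\vb,\ \vl\le\vx\le\vu,\ \vx\in\Z^n\},
\tag{IP}\label{IP}
\end{equation}
where $A\in\Z^{m\times n}$, $\vb\in\Z^m$ and
$\vl,\vu\in(\Z\cup\{\pm\infty\})^n$. The objective is \emph{separable convex}:
$f(\vx)=\sum_j f_j(x_j)$ with each $f_j\colon\R\to\R$ convex. It takes integer
values on $\Z^n$ and is accessed through an oracle that compares its values at
two points. Let $f_{\max}$ be the supremum of $|f(\vx)-f(\vx')|$ over the
integer points between $\vl$ and $\vu$. The input length $L$ is the binary
length of $(A,\vb,\vl,\vu,f_{\max})$; in particular $f_{\max}$ is finite.

Two parameters are attached to $A$. The first is $a:=\max\{2,\|A\|_\infty\}$,
where $\|A\|_\infty$ is the largest absolute value of an entry. The second
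describes the pattern of nonzeros. In the \emph{primal graph} $G_P(A)$ the
vertices are the columns, and two columns are adjacent when some row is nonzero
in both. The \emph{dual graph} is $G_D(A):=G_P(A^\intercal)$. A
\emph{decomposition} of a graph is a rooted forest on its vertices in which, of
any two adjacent vertices of the graph, one is an ancestor of the other. Its
\emph{height} is the largest number of vertices on a root-leaf path, and the
\emph{treedepth} of the graph is the least height of a decomposition. We write
$\td_P(A)$ and $\td_D(A)$ for the treedepths of the two graphs, and put
$d:=\min\{\td_P(A),\td_D(A)\}$.

Our goal is a new proof of the main theorem of Eisenbrand et
al.~\cite[Theorem~1]{EHKKLO}.

\begin{theorem}\label{thm:main}
For some computable function $g$, problem \eqref{IP} is solvable in time
$g(a,d)\poly(n,L)$. When $\vl$ and $\vu$ are finite, the time is at most
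\[
g(a,d)\,n^2\log(\|\vu-\vl\|_\infty+2)+O\bigl((m+n)n^2\bigr).
\]
\end{theorem}

The second statement implies the explicit running time given
in~\cite[Section~2]{EHKKLO}, which has a further factor $\log(2f_{\max})$.

The theorem rests on the fact that the elements of the Graver basis of $A$ are
short. For small dual treedepth this has a one-paragraph proof. For small primal
treedepth it has so far required a separate and much harder argument. Our main
contribution is to deduce the second case from the first
(Lemmas~\ref{lem:vertex} and~\ref{lem:primalnorm}). If $\td_P(A)$ is small, then
so is $\td_D(A^\intercal)$. Consequently, at a vertex of a polyhedron defined by
$A$, each coordinate is determined by a \emph{short} integer combination of the
rows. This bounds both the denominators and the size of vertices. We use the
denominators to show that a long Graver element would lie in a certain polytope,
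and the size to show that this polytope is small.

We also shorten the rest of the proof, mostly by arranging known ideas; see
Table~\ref{tab}. The only outside facts we use are Gaussian elimination,
depth-first search, and that a polyhedron either contains a ray or is the convex
hull of its vertices.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Task & In \cite[Section 2]{EHKKLO} & Here\\
\midrule
Primal norm bound & Klein's lemma, iterated along the tree & the dual bound and two polyhedra\\
Dual norm bound & Steinitz lemma & reordering integers, after \cite{KPW}\\
Number of steps & integer Carathéodory, geometric decay & scaling and parity\\
Finding a step & two recursive algorithms & a shortest path\\
Initial solution & Hermite normal form & slack variables\\
\bottomrule
\end{tabular}
\caption{The ingredients of the two proofs. Everything in the last column is
proved below.}
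\label{tab}
\end{table}

\subsection{Related Work}

\paragraph{Measuring time.}
Following~\cite{EHKKLO}, we count arithmetic operations and oracle queries.
Charging for writing out each query would cost another factor $n$. All numbers
that occur have length at most $g(a,d)\poly(n,L)$.

\paragraph{Work up to 2019.}
Theorem~\ref{thm:main} grew out of~\cite{EHK,KLO}. In the primal case,
Aschenbrenner and Hemmecke~\cite{AH} bounded the Graver basis by a
well-quasi-ordering argument. Klein~\cite{Klein} obtained explicit bounds from a
lemma that finds small submultisets with a common sum in a family of multisets
of vectors. The proof in~\cite{EHKKLO} imports this lemma and applies it level
by level, which yields a tower of exponentials. Knop, Pilipczuk and
Wrochna~\cite{KPW} streamlined the dual case by deleting one row at a time, and
Lemma~\ref{lem:dualnorm} is their argument. Scaling for separable convex
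objectives is due to Hochbaum and Shanthikumar~\cite{HS}. Dynamic programming
over prefix sums goes back to Papadimitriou~\cite{Pap}, and was applied to
structured matrices in~\cite{HOR,GOR}. Slack variables are used for feasibility
in~\cite[Section~3]{EHKKLO} as well.

\paragraph{Later work.}
Klein's bounds were reproved and strengthened in~\cite{CEPVW,JKR}. Klein and
Reuter~\cite{KR} generalized his lemma to many stages and so replaced the tower
by a triple exponential. Our bound is also triple exponential, and uses no lemma
of this kind. Ligthart~\cite{Lig} recently proved a related statement, the
integer decomposition property of dilated polyhedra of small primal treedepth,
by induction along the tree.

The closest precursor of Lemma~\ref{lem:vertex} is due to Brand, Koutecký and
Ordyniak~\cite{BKO}. They bound the denominators of vertices by a double
induction on inverse matrices, and they pass from primal to dual treedepth by
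transposing. The self-duality of circuit imbalances~\cite{ENV} is in the same
spirit. To our knowledge, the deduction of the primal Graver bound from the dual
one is new.

Hunkenschröder, Koutecký, Levin and Vu~\cite{HKLV} combine scaling with
proximity and sensitivity bounds to obtain near-linear algorithms, which are
faster than ours. Section~\ref{sec:aug}, where the scale is refined one variable
at a time, is a stripped-down form of their approach, and we claim no credit for
that idea.

\paragraph{Organization.}
Section~\ref{sec:aug} reduces \eqref{IP} to shortest paths in a \emph{step
graph}. Section~\ref{sec:td} collects standard facts on treedepth.
Section~\ref{sec:graph} builds a small step graph from a norm bound, and
Section~\ref{sec:norms} proves the norm bounds. Section~\ref{sec:proof}
concludes. The other results of~\cite{EHKKLO} are not treated here.

\section{A Simple Algorithm for IP with Small Treedepth and Coefficients}

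Vectors are set in boldface, and $A_j$ is the $j$-th column of $A$. A
\emph{lattice} is a subgroup of $\Z^n$, and
$\ker_\Z(A):=\{\vz\in\Z^n\mid A\vz=\zero\}$. We assume that some integer point
lies between $\vl$ and $\vu$. We also assume $1\le m\le n$: if $m>n$, Gaussian
elimination takes $O(mn^2)$ operations to show that $A\vx=\vb$ is inconsistent
or to select $n$ equations that imply the others.

\subsection{Iterative Augmentation by Halving}\label{sec:aug}

Write $\vh\sqsubseteq\vz$ if $h_jz_j\ge0$ and $|h_j|\le|z_j|$ for all $j$.

\begin{definition}[Graver basis]
The \emph{Graver basis} $\G(\Lambda)$ of a lattice $\Lambda$ consists of the
$\sqsubseteq$-minimal elements of $\Lambda\setminus\{\zero\}$. We put
$\G(A):=\G(\ker_\Z(A))$, and let $g_p(A)$ be the supremum of $\|\vg\|_p$ over
$\G(A)\cup\{\zero\}$.
\end{definition}

A nonzero $\vz\in\Lambda\setminus\G(\Lambda)$ \emph{splits}: $\vz=\vh+\vh'$ with
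nonzero $\vh,\vh'\in\Lambda$ and $\vh,\vh'\sqsubseteq\vz$. Both parts have
smaller $\ell_1$-norm than $\vz$. By induction, every $\vz\in\Lambda$ is a sum
of elements $\vg\in\G(\Lambda)$ with $\vg\sqsubseteq\vz$.

Suppose that $\vx$ and $\vx+\vz$ are feasible for \eqref{IP}, and that $\vz$
splits as $\vh+\vh'$ in $\ker_\Z(A)$. For each $j$ we have $h_j=\theta z_j$ and
$h'_j=(1-\theta)z_j$ with some $\theta\in[0,1]$. So $\vx+\vh$ and $\vx+\vh'$ are
feasible, and convexity of the $f_j$ gives
\begin{equation}\label{eq:exchange}
f(\vx+\vh)+f(\vx+\vh')\le f(\vx)+f(\vx+\vz).
\end{equation}
Call a feasible $\vx$ \emph{$\Lambda$-optimal} if no feasible point of
$\vx+\Lambda$ has a smaller value.

\begin{lemma}[Index Two]\label{lem:two}
Let $\vl,\vu$ be finite, and let $\Lambda'\subseteq\Lambda\subseteq\ker_\Z(A)$
be lattices such that $\Lambda'$ has index at most $2$ in $\Lambda$. If $\vx$ is
$\Lambda'$-optimal, then $\vx+\vz$ is $\Lambda$-optimal for some
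$\vz\in\G(\Lambda)\cup\{\zero\}$.
\end{lemma}

\begin{proof}
Choose $\vz\in\Lambda$ of least $\ell_1$-norm such that $\vx+\vz$ is
$\Lambda$-optimal, and suppose $\vz\ne\zero$. Then $f(\vx+\vz)<f(\vx)$, so
$\vz\notin\Lambda'$. Assume that $\vz$ splits as $\vh+\vh'$ in $\Lambda$. The
sum of two elements of $\Lambda\setminus\Lambda'$ lies in $\Lambda'$, so one of
the parts, say $\vh$, is in $\Lambda'$. Hence $f(\vx+\vh)\ge f(\vx)$, and
\eqref{eq:exchange} gives $f(\vx+\vh')\le f(\vx+\vz)$. This contradicts the
choice of $\vz$.
\end{proof}

The steps we shall need are multiples of the vectors in
\[
\HH(A):=\{\zero\}\cup\bigcup_D\{D\vg\mid\vg\in\G(AD)\}\subseteq\ker_\Z(A),
\]
where $D$ ranges over the diagonal $n\times n$ matrices with diagonal entries in
$\{1,2\}$.

\begin{definition}[Step graph]
Consider a directed graph with layers $V_0,\dots,V_n$, where $|V_0|=|V_n|=1$.
Each arc leads from some $V_{j-1}$ to $V_j$ and has an integer label; parallel
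arcs are allowed. A path from $V_0$ to $V_n$ \emph{spells} the vector of its $n$
labels. The graph is a \emph{step graph for $A$} if every spelled vector is in
$\ker_\Z(A)$ and every vector of $\HH(A)$ is spelled. Its \emph{size} is its
number of vertices and arcs.
\end{definition}

\begin{lemma}[Halving]\label{lem:halving}
Let $\vl,\vu$ be finite. Given a feasible solution and a step graph of size
$\sigma$, one can solve \eqref{IP} in time
$O(\sigma n\log(\|\vu-\vl\|_\infty+2))$.
\end{lemma}

\begin{proof}
For a positive integer vector $\vs$, let
\[
\Lambda_{\vs}:=\{\vz\in\ker_\Z(A)\mid s_j\text{ divides }z_j\text{ for all }j\}.
\]
We maintain $\vs$ and a $\Lambda_{\vs}$-optimal point $\vx$. Let $k\ge0$ be the
least integer with $2^k>\|\vu-\vl\|_\infty$. Start with $\vs=(2^k,\dots,2^k)$
and the given solution $\vx$, which is the only feasible point of
$\vx+\Lambda_{\vs}$. In one round we halve $s_1,\dots,s_n$, one at a time. After
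$k$ rounds $\Lambda_{\vs}=\ker_\Z(A)$, so $\vx$ is optimal. It remains to update
$\vx$ in time $O(\sigma)$ after each of the $kn$ halvings.

Suppose $s_i$ has just been halved, and let $\lambda$ be its new value. The
previous lattice is the kernel of the homomorphism
$\vz\mapsto z_i/\lambda\bmod2$ on $\Lambda_{\vs}$, so it has index at most $2$.
The matrix $D:=\diag(\vs)/\lambda$ has diagonal entries in $\{1,2\}$. The map
$\vg\mapsto\lambda D\vg$ is a bijection from $\ker_\Z(AD)$ to $\Lambda_{\vs}$
that preserves $\sqsubseteq$ in both directions, so
$\G(\Lambda_{\vs})\subseteq\lambda\HH(A)$. By Lemma~\ref{lem:two}, some best
feasible point of $\vx+\Lambda_{\vs}$ has the form $\vx+\lambda\vh$ with
$\vh\in\HH(A)$.

Keep an arc into $V_j$ with label $t$ exactly when $s_j$ divides $\lambda t$ and
$l_j\le x_j+\lambda t\le u_j$, and give it length $f_j(x_j+\lambda t)$. A path
spelling $\vh$ survives exactly when $\vx+\lambda\vh$ is a feasible point of
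$\vx+\Lambda_{\vs}$, and then its length is $f(\vx+\lambda\vh)$. So a shortest
path from $V_0$ to $V_n$ yields a $\Lambda_{\vs}$-optimal point.

We find this path layer by layer, storing a best path to each reachable vertex.
This takes $O(\sigma)$ comparisons of paths ending in a common layer $V_j$. If
their labels are $\vh,\vh'\in\Z^j$, then by separability it suffices to ask the
oracle about $\vx+\lambda(\vh,\zero)$ and $\vx+\lambda(\vh',\zero)$.
\end{proof}

\begin{lemma}[Infinite Bounds]\label{lem:infinite}
Let $\vl,\vu$ be arbitrary. Given a feasible solution $\vx_0$ and a step graph
of size $\sigma$, one can solve \eqref{IP} in time
$O(\sigma n\log^2(g_\infty(A)f_{\max}+2))$.
\end{lemma}

\begin{proof}
Let $\vx$ be feasible but not optimal. Take $\vz$ of least $\ell_1$-norm such
that $\vx+\vz$ is feasible and better than $\vx$. If $\vz$ split, then by
\eqref{eq:exchange} one of its parts would also improve $\vx$. Hence
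$\vz\in\G(A)\subseteq\HH(A)$.

This has two consequences. First, one shortest path computation as above, with
$\lambda=s_1=\dots=s_n=1$, tests whether a point is optimal. Second, since $f$
is integer-valued, at most $f_{\max}$ steps from $\G(A)$ lead from $\vx_0$ to an
optimum. Now apply Lemma~\ref{lem:halving} with the extra bounds
$\|\vx-\vx_0\|_\infty\le R$ for $R=1,2,4,\dots$, until the result passes the
test for the original bounds. This happens at the latest when
$R\ge g_\infty(A)f_{\max}$.
\end{proof}

\paragraph{An initial solution.}
Let $\vv$ be the integer point between $\vl$ and $\vu$ nearest to the origin,
and let $\vr:=\vb-A\vv$. The program
\begin{equation}\label{eq:feas}
\min\{\|\vy\|_1\mid A\vx+\vy=\vb,\ \vl\le\vx\le\vu,\
\|\vy\|_\infty\le\|\vr\|_\infty,\ (\vx,\vy)\in\Z^{n+m}\}
\end{equation}
is an instance of \eqref{IP} with matrix $(A~I)$ and length $\poly(n,L)$, and
$(\vv,\vr)$ is feasible for it. Its optimal value is $0$ if and only if
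\eqref{IP} is feasible, and then its optimum gives a feasible solution of
\eqref{IP}.

\subsection{The Graphs of $A$ and Their Decompositions}\label{sec:td}

We count a vertex among its own ancestors and descendants. The following facts
are standard; see, e.g.,~\cite{NO,EHKKLO}.

\begin{itemize}
\item[(T1)] The support of a row is a clique of $G_P(A)$, so it lies on one
root-leaf path of any decomposition. The same holds for columns and $G_D(A)$.
Deleting rows or columns does not increase either treedepth.

\item[(T2)] If a rooted forest is numbered in preorder, the descendants of each
vertex form an interval that begins with that vertex.

\item[(T3)] We have $\td_D(A~I)=\td_D(A)$, because the dual graphs coincide.
Also $\td_P(A~I)\le\td_P(A)+1$: by (T1) we can attach the $i$-th new column
below the deepest column in the support of row $i$, or make it a root if that
row is zero.

\item[(T4)] A depth-first search forest of a graph of treedepth $\delta$ is a
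decomposition of height less than $2^\delta$. Indeed, the search leaves no cross
edges, and its root-leaf paths are paths of the graph. Any path of the graph
lies in one tree of an optimal decomposition, and deleting the root of that tree
leaves at most two subpaths. By induction the path has at most
$2(2^{\delta-1}-1)+1=2^\delta-1$ vertices.
\end{itemize}

\subsection{Constructing a Step Graph}\label{sec:graph}

\begin{lemma}[Step Graph]\label{lem:graph}
Suppose we are given an integer $\rho\ge1$ and a forest $F$ of height $\delta$
such that either
\begin{itemize}
\item[(P)] $F$ is a decomposition of $G_P(A)$, and $\|\vh\|_\infty\le\rho$ for
all $\vh\in\HH(A)$, or
\item[(D)] $F$ is a decomposition of $G_D(A)$, and $\|\vh\|_1\le\rho$ for all
$\vh\in\HH(A)$.
\end{itemize}
Let $K:=(2a\rho+1)^\delta$. After reordering the columns, one can construct a
step graph for $A$ of size $K^{O(1)}n$ in time $K^{O(1)}mn$.
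\end{lemma}

\begin{proof}
For $\vh\in\HH(A)$ consider the prefix sums $\vp^j:=\sum_{k\le j}h_kA_k$. For
$0<j<n$ we shall list a set $V_j\subseteq\Z^m$ of at most $K$ vectors that
contains $\vp^j$ for every $\vh\in\HH(A)$. These sets, together with
$V_0=V_n=\{\zero\}$, are the layers. For each integer $t$ with $|t|\le\rho$,
draw an arc labeled $t$ from $\vp\in V_{j-1}$ to $\vp+tA_j$ whenever the latter
is in $V_j$. Then every spelled vector is in $\ker_\Z(A)$ and every
$\vh\in\HH(A)$ is spelled, and the bounds on size and time follow.

Call row $i$ \emph{open at $j$} if it has nonzero entries in columns $k$ and
$k'$ with $k\le j<k'$. If row $i$ is not open at $j$, then $p^j_i=0$, because
$p^j_i$ is either a sum of zeros or equal to $(A\vh)_i$.

\emph{Primal treedepth.} Number the columns in preorder of $F$. Let row $i$ be
open at $j$, with a nonzero entry in column $k'>j$. Every column $k\le j$ in its
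support is adjacent to $k'$. By (T2), $k$ is an ancestor of $k'$, and therefore
of $j$. So $\vp^j$ is determined by the entries of $\vh$ at the ancestors of
$j$. Trying all values of these entries gives at most $(2\rho+1)^\delta$
vectors.

\emph{Dual treedepth.} Number the rows in preorder of $F$. Let $r(k)$ be the
last row in which column $k$ is nonzero, with $r(k):=1$ for a zero column. Order
the columns so that $r(1)\le\dots\le r(n)$. Let row $i$ be open at $j$, as
witnessed by $k\le j<k'$. Then $i$ is an ancestor of both $r(k)$ and $r(k')$,
and by (T2) also of $r(j)$. So $\vp^j$ is supported on the ancestors of $r(j)$,
and $\|\vp^j\|_\infty\le a\|\vh\|_1\le a\rho$. There are at most $K$ such
vectors.
\end{proof}

\subsection{Bounding the Graver Basis}\label{sec:norms}

In this section $A$ is any integer matrix, possibly without rows, and
$\Delta\ge1$ is an integer with $\|A\|_\infty\le\Delta$.

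\subsubsection{Dual Treedepth}

\begin{lemma}[Dual Norm, after \cite{KPW}]\label{lem:dualnorm}
If $\td_D(A)\le\delta$, then $g_1(A)\le(2\Delta)^{2^\delta-1}$.
\end{lemma}

\begin{proof}
We use induction on $\delta$. If $A$ has no rows, then $\G(A)$ consists of the
unit vectors and their negatives. This covers $\delta=0$. Otherwise fix a
decomposition of $G_D(A)$ of height at most $\delta$. By (T1), $A$ is block
diagonal with one block per tree, zero columns being placed arbitrarily. A
Graver element is supported in a single block, so we may assume there is one
tree. Let $\vr$ be the row at its root, and let $A'$ consist of the other rows.
By induction $g_1(A')\le\gamma:=(2\Delta)^{2^{\delta-1}-1}$.

Let $\vz\in\G(A)$, and write $\vz=\vg_1+\dots+\vg_N$ with $\vg_t\in\G(A')$ and
$\vg_t\sqsubseteq\vz$. The integers $\vr\vg_t$ have absolute value at most
$\Delta\gamma$ and sum to zero. By minimality of $\vz$, no nonempty proper
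subfamily sums to zero. Order them greedily: take a negative term if the sum so
far is positive, and a nonnegative term otherwise. Such a term is available
because the total is zero. All partial sums then lie in
$(-\Delta\gamma,\Delta\gamma]$, and those of lengths $0,\dots,N-1$ are distinct.
Hence $N\le2\Delta\gamma$, and
$\|\vz\|_1\le2\Delta\gamma^2=(2\Delta)^{2^\delta-1}$.
\end{proof}

\subsubsection{Primal Treedepth}

Assume now that $\td_P(A)\le\delta$, and put
\[
C:=\delta\,(2\Delta)^{2^\delta},\qquad M:=C!\,.
\]

\begin{lemma}[Vertices]\label{lem:vertex}
Let $\vw\in\{0,M,\infty\}^n$. Every vertex $\vv$ of
$\{\vx\in\R^n\mid A\vx=\zero,\ \zero\le\vx\le\vw\}$ is integral and satisfies
$\|\vv\|_\infty\le CM$.
\end{lemma}

\begin{proof}
Let $J:=\{j\mid 0<v_j<w_j\}$. For $k\notin J$ we have $v_k\in\{0,M\}$. The
columns indexed by $J$ are linearly independent, since otherwise $\vv$ could be
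moved in both directions along a dependence.

Fix $j\in J$, and let $B$ be the matrix with rows $A_k^\intercal$ for
$k\in J\setminus\{j\}$. By independence, some $\vy\in\ker_\Z(B)$ has
$\vy^\intercal A_j\ne0$. As $\vy$ is a sum of elements of $\G(B)$, we may take
$\vy\in\G(B)$. The matrix $B$ consists of rows of $A^\intercal$, so
$\td_D(B)\le\td_P(A)\le\delta$. Lemma~\ref{lem:dualnorm} therefore gives
$\|\vy\|_1\le(2\Delta)^{2^\delta-1}$.

By (T1), each row of $A$ has at most $\delta$ nonzero entries. So the integer
row vector $\vc:=\vy^\intercal A$ satisfies
$\|\vc\|_1\le\delta\Delta\|\vy\|_1\le C$. It vanishes on $J\setminus\{j\}$,
while $c_j\ne0$ and $\vc\vv=0$. Thus
\[
v_j=-\frac1{c_j}\sum_{k\notin J}c_kv_k .
\]
Here each $v_k$ is $0$ or $M$, and $c_j$ divides $M$ because $1\le|c_j|\le C$.
So $v_j$ is an integer of absolute value at most $CM$.
\end{proof}

\begin{lemma}[Primal Norm]\label{lem:primalnorm}
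If $\td_P(A)\le\delta$, then $g_\infty(A)\le CM$.
\end{lemma}

\begin{proof}
Let $\vz\in\G(A)$. After negating columns we may assume $\vz\ge\zero$. We may
also assume $\|\vz\|_\infty>M$, as otherwise we are done. Let
$S:=\{j\mid z_j<M\}$, and consider
\begin{align*}
Q&:=\{\vx\in\R^n_{\ge0}\mid A\vx=\zero,\ x_j=0\text{ for }j\in S,\
      x_j\le M\text{ for }j\notin S\},\\
P&:=\{\vx\in\R^n_{\ge0}\mid A\vx=\zero,\ x_j\le M\text{ for }j\in S\}.
\end{align*}
Lemma~\ref{lem:vertex} applies to both polyhedra.

Let $\vv$ be a vertex of $Q$. It is integral, it satisfies $\vv\sqsubseteq\vz$
by the choice of $S$, and $\vv\ne\vz$ because $\|\vv\|_\infty\le M$. Minimality
of $\vz$ forces $\vv=\zero$. Since $Q$ is bounded, $Q=\{\zero\}$.

It follows that $P$ contains no ray. Indeed, the direction of a ray would be a
nonzero, nonnegative kernel vector that vanishes on $S$, and a small positive
multiple of it would lie in $Q$. So $P$ is the convex hull of its vertices, all
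of which have $\ell_\infty$-norm at most $CM$. Since $\vz\in P$, we get
$\|\vz\|_\infty\le CM$.
\end{proof}

\subsection{Proof of the Theorem}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Construct $G_P(A)$ and $G_D(A)$ in time $O(n^3)$. Run depth-first search on
both, and keep the forest of smaller height $\delta$. By (T4), $\delta<2^d$.

Each matrix $AD$ in the definition of $\HH(A)$ has the same graphs as $A$ and
satisfies $\|AD\|_\infty\le2a$. Let $\rho$ be twice the bound of
Lemma~\ref{lem:primalnorm} or Lemma~\ref{lem:dualnorm} for $\Delta=2a$,
according to whether the primal or the dual forest was kept. Then
Lemma~\ref{lem:graph} applies and yields a step graph for $A$. By (T3), the same
procedure works for $(A~I)$, which has at most $2n$ columns, with $d+1$ in place
of $d$. So there is a computable $\beta=\beta(a,d)$ such that both step graphs
have size at most $\beta n$ and are built in time $\beta n^2+O(n^3)$, and such
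that $g_\infty(A),g_\infty(A~I)\le\beta$.

Solve \eqref{eq:feas}. If its optimal value is positive, report that \eqref{IP}
is infeasible. Otherwise solve \eqref{IP}, starting from the solution found. By
Lemma~\ref{lem:infinite}, both phases take time $g(a,d)\poly(n,L)$ for a
computable $g$.

If $W:=\|\vu-\vl\|_\infty$ is finite, use Lemma~\ref{lem:halving} in both
phases. We may assume $\|\vr\|_\infty\le naW$ in \eqref{eq:feas}, because
$\vr=A(\vx-\vv)$ for any feasible $\vx$. The two phases then take time
$O(\beta n^2\log(2naW+2))$. Finally, $\log(2naW+2)\le\log n+\log(2a)+\log(W+2)$
and
\[
\beta n^2\log n\le\beta^2n^2+n^2\log^2n=\beta^2n^2+O(n^3),
\]
which gives the stated bound.
\end{proof}

\begin{remark}
Depth-first search keeps the proof self-contained, but costs an exponential in
$g$. An optimal decomposition of an $n$-vertex graph of treedepth $\delta$ can
be found in time $2^{O(\delta^2)}n$~\cite{RRSS}. With such a decomposition, the
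same proof gives $g=a^{O(\delta2^\delta)}$ for $\delta=\td_D(A)$, and
$g=2^{a^{O(2^\delta)}}$ for $\delta=\td_P(A)$. Under the Exponential Time
Hypothesis, the number of exponentials cannot be reduced in either
case~\cite{KPW,HKKLL}.
\end{remark}

\end{document}
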